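# Attaining the Variance of the Best Sigmoid Covariate Adjustment in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

For randomized experiments with a binary outcome, Rubin and van der Laan (2008) proposed adjusting for the sigmoid function of the covariates that minimizes the variance of the intention-to-treat estimator. This minimization is nonconvex. We ask whether any efficiently computable estimator can attain the variance of the global minimizer. With $d$ Gaussian covariates the answer is yes, however badly the sigmoid model is misspecified. Every sigmoid with mean in $[\tau,1-\tau]$ can be matched to within $\epsilon$ in time $d^{O(\log(1/\tau))}\epsilon^{-O(1)}$, whereas earlier polynomial-time guarantees lose a constant factor in squared error. The exponent of $d$ has the optimal order among statistical query procedures. With arbitrary covariates the answer is no: under a standard hardness assumption, no polynomial-time estimator can guarantee a 1% variance reduction, even when some sigmoid gives 99%.

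## 1 The Sigmoid Working Model

Suppose that $m$ of $n$ subjects are chosen at random for treatment, and let $\pi=m/n\in(0,1)$. Subject $i$ has covariates $W_i\in\mathbb R^d$, treatment indicator $\Delta_i$, and potential outcomes $Y_{i,T},Y_{i,C}\in[0,1]$, of which the assigned one is observed as $Y_i$. The triples $(W_i,Y_{i,T},Y_{i,C})$ are i.i.d., and the target is $\mu=E[Y_T]-E[Y_C]$.

Each square integrable function $Q$ gives an unbiased estimator

$$\mu_{n,Q}=\frac1n\sum_{i=1}^n\Big(\frac{\Delta_i}{\pi}-\frac{1-\Delta_i}{1-\pi}\Big)(Y_i-Q(W_i)).$$

With $Q^\star(W)=(1-\pi)E[Y_T|W]+\pi E[Y_C|W]$, the variance of $\sqrt n\,\mu_{n,Q}$ is

$$\sigma^2(Q)=\frac{\operatorname{Var}(Y_T-Q)}{\pi}+\frac{\operatorname{Var}(Y_C-Q)}{1-\pi}=\sigma^2(Q^\star)+\frac{\operatorname{Var}(Q^\star-Q)}{\pi(1-\pi)}.\tag{1}$$

The unadjusted estimator corresponds to $Q=0$.

Empirical efficiency maximization, due to Rubin and van der Laan (2008), minimizes an estimate of (1) over a working class. For binary outcomes they recommend the shifts of the sigmoids

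$$\mathcal S=\Big\{f(w)=\frac1{1+\exp(-\alpha-\beta^Tw)}:\ \alpha\in\mathbb R,\ \beta\in\mathbb R^d\Big\}.$$

Shifts do not change (1), so the variance being sought is $\sigma^2(\mathcal S)=\inf_{f\in\mathcal S}\sigma^2(f)$. They observe that the class is a single unscaled neuron, for which least squares can have spurious local minima (Sontag and Sussmann, 1989).

A trialist has no use for the minimizing coefficients, and needs only an estimate of $\mu$ with the promised precision. We therefore ask: *how much computation does it take to attain the variance $\sigma^2(\mathcal S)$, if any estimator may be used?* The absence of a scale factor on the neuron will turn out to be decisive.

For $0<\tau\le1/2$, let $\mathcal S_\tau$ consist of the sigmoids with $\tau\le E[f(W)]\le1-\tau$. This class contains a constant, and places no bound on $\beta$. Any other sigmoid has $\operatorname{Cov}(Q^\star,f)\le\tau$, so

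$$\sigma^2(\mathcal S_\tau)\le\sigma^2(\mathcal S)+\frac{2\tau}{\pi(1-\pi)}.\tag{2}$$

Except in Section 4.2, we take $W\sim N(0,I_d)$ with $d\ge2$. The norm and inner product of functions are those of $L^2(P_W)$, and $c,C$ denote positive absolute constants that may change between occurrences. Running time counts arithmetic operations. Proofs are in the appendix.

## 2 When Can No Sigmoid Beat Q?

Let $Q$ be a candidate with values in $[0,1]$, and let $R=Q^\star-Q$. For a sigmoid $f$ and a constant $a$,

$$\|Q^\star-a-f\|^2-\|Q^\star-Q\|^2=\|Q-a-f\|^2+2\langle R,Q-a\rangle-2\langle R,f\rangle.\tag{3}$$

The middle term is easily made negligible. Making $\langle R,f\rangle$ negligible for every $f$ is computationally hard. Fortunately, it need only be smaller than $\operatorname{Var}(Q-f)/2$, and two lemmas show how to arrange this.

For a unit vector $u$, define

$$V_u(f)=E[\operatorname{Var}(f(W)\mid u^TW)],$$

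and let $W_\perp$ hold the coordinates of $W$ in an orthonormal basis of $u^\perp$. Divide the line into intervals $I_1,\dots,I_J$ of equal Gaussian probability. Let $\mathcal H_u$ be the linear span of the functions $1\{u^TW\in I_j\}P(W_\perp)$, for polynomials $P$ of degree at most $k$. Its dimension is at most $Jd^k$, and Hermite polynomials supply an explicit orthonormal basis.

**Lemma 1.** *For each $\eta>0$ there is a $C_\eta$ with the following property. If $k\ge C_\eta\log(2/\tau)$, then for every $f\in\mathcal S_\tau$, unit vector $u$ and $J\ge1$, some $P\in\mathcal H_u$ satisfies*

$$E|f-P|\le\eta V_u(f)+1/J,\qquad\|P\|\le2\cdot3^k.$$

The lemma bounds an absolute error by a small multiple of a *squared* error. The required degree depends neither on the steepness of $f$ nor on how small $V_u(f)$ is.

The next lemma finds suitable directions by examining $Q$ alone. It uses simulated covariates and no trial data.

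**Lemma 2.** *There are an absolute constant $K\ge1$ and a randomized algorithm with the following property. Given $Q:\mathbb R^d\to[0,1]$ and $\xi,\omega\in(0,1/2)$, the algorithm returns a list $U$ of unit vectors, using a number of operations and evaluations of $Q$ polynomial in $d$, $1/\xi$ and $1/\omega$. For each $f\in\mathcal S$, with probability at least $1-\omega$,*

$$\min_{u\in U}V_u(f)\le K\operatorname{Var}(Q-f)+\xi.$$

Suppose now that $R$ is orthogonal to $\mathcal H_u$ for every $u\in U$. Since $|R|\le1$, the lemmas with $\eta=1/(2K)$ give $\langle R,f\rangle\le\operatorname{Var}(Q-f)/2$, up to terms we can make small. This is what (3) requires.

## 3 Matching the Best Sigmoid

Given $\tau$ and an accuracy $\epsilon$, take the smallest $k$ allowed by Lemma 1 for $\eta=1/(2K)$, and set

$$\xi=\epsilon/40,\qquad J=\lceil K/\xi\rceil,\qquad\gamma=3^{-k}\xi.$$

To obtain a training pair $(W,Y)$, draw an unused subject from the treatment arm with probability $1-\pi$, and from the control arm otherwise. Then $E[Y|W]=Q^\star(W)$.

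Begin with $Q=0$ and repeat the following steps, for at most $\lceil2/\gamma^2\rceil+1$ rounds.

1. Apply Lemma 2 to the current $Q$, obtaining $U$.
2. For each $u\in U$, estimate the projection of $Q^\star-Q$ on $\mathcal H_u$. The estimate $\hat P_u$ has as coefficients the averages of $Y-Q(W)$ times each orthonormal basis function, over fresh training pairs. Estimate $\langle Q^\star-Q,Q\rangle$ by the corresponding average $\hat a$.
3. If some $\|\hat P_u\|\ge\gamma$, replace $Q$ by $Q+\hat P_u$. Otherwise, if $|\hat a|\ge\gamma$, replace $Q$ by $(1+\hat a)Q$. In either case, truncate the result to $[0,1]$. If neither applies, stop.

Call the output $\hat Q$.

**Theorem 1.** *Let $\tau,\epsilon\in(0,1/2]$ and $W\sim N(0,I_d)$, and let the conditional law of the outcomes be arbitrary. The procedure can be run with at most*

$$N=d^{C\log(1/\tau)}\epsilon^{-C}$$

*subjects and operations, and $\hat Q$ can be evaluated in as many operations. It satisfies*

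$$E\|Q^\star-\hat Q\|^2\le\inf_{a\in\mathbb R,\ f\in\mathcal S_\tau}\|Q^\star-a-f\|^2+\epsilon,$$

*and consequently*

$$E[\sigma^2(\hat Q)]\le\sigma^2(\mathcal S_\tau)+\frac{\epsilon}{\pi(1-\pi)}.$$

For fixed $\tau$, the cost is polynomial in both $d$ and $1/\epsilon$. By (2), the entire class $\mathcal S$ can be matched to within $O(\epsilon)$ at cost $d^{O(\log(1/\epsilon))}$, for fixed $\pi$.

The Gaussian mean and covariance need not be known. Standardizing with $N_0$ preliminary subjects leaves the covariate law within expected total variation distance $O(d/\sqrt{N_0})$ of $N(0,I_d)$. The class of sigmoids is affine invariant. Hence, by coupling the training samples, a polynomially large $N_0$ preserves the conclusion when the procedure is run with $\tau/2$ and $\epsilon/2$.

## 4 What Cannot Be Improved?

### 4.1 Rare and Scaled Sigmoids

A statistical query procedure (Kearns, 1998) sees the trial only through expectations. It adaptively submits functions $\psi(W,\Delta,Y)\in[-1,1]$, and receives each mean with an arbitrary error no larger than a tolerance $t\le1$.

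Our procedure can be put in this form. Its basis functions have fourth moments at most $9^kJ$, so they can be truncated and rescaled at a cost polynomial in $N$.

**Theorem 2.** *Let $\tau\le1/300$ and $d\ge C\log^2(1/\tau)$. Suppose that a procedure making $q\ge1$ queries of tolerance $t$ guarantees*

$$E[\sigma^2(\hat Q)]\le\sigma^2(\mathcal S_\tau)+\frac{\tau}{2\pi(1-\pi)}$$

*for all laws with standard Gaussian covariates and binary outcomes. Then $q/t^2\ge d^{c\log(1/\tau)}$.*

Thus the exponent in Theorem 1 has the right order in this model. The difficult trials have a small, extreme subgroup whose outcomes are predictable, but whose direction is invisible to low-order moments.

Allowing a multiplier on the neuron changes the picture. There is a bounded function of one Gaussian variable that is orthogonal to all polynomials of degree at most $k$, yet has covariance at least $ck^{-1/2}$ with the sign of that variable (see Diakonikolas et al., 2021). A small multiple of a steep sigmoid with mean $1/2$ then gains $c/k$. Using this function in the proof of Theorem 2 gives a lower bound of $d^{c/\epsilon}$ for the scaled class, when $\epsilon$ is small and $d\ge C/\epsilon^2$. An unscaled sigmoid cannot exploit so weak a correlation, because it pays for its whole variance in (1).

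### 4.2 Arbitrary Covariates

Some restriction on the covariates is also needed, even for estimators that never construct a function $Q$. We use the following assumption.

**Assumption H.** *For all constants $a,b>0$, there is no randomized polynomial-time algorithm that does the following. Given samples from any law on $\mathbb R^d\times\{0,1\}$ under which some halfspace has classification error at most $a$, it returns with probability at least $2/3$ an efficiently computable classifier with error at most $1/2-d^{-b}$.*

Daniely (2016) derives this from a hardness assumption on refuting random XOR formulas. Tiegel (2023) derives it from exponential hardness of worst-case lattice problems.

**Theorem 3.** *Assume H. Let $\pi=1/2$, fix $\eta\in(0,1)$, and let the sample size $n=n(d)\to\infty$ be polynomially bounded and efficiently computable. No polynomial-time estimator $\hat\mu$ satisfies*

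$$nE(\hat\mu-\mu)^2\le(1-\eta)\sigma^2(0)$$

*for all large $d$ and all laws with binary outcomes, event rates in $[1/4,3/4]$, and $\sigma^2(\mathcal S_{1/4})\le\eta\sigma^2(0)$.*

For $n/d\to\infty$ and small $\eta$, the obstacle is purely computational. The sigmoids have pseudo-dimension $d+1$, so global least squares on a vanishing fraction of the subjects would attain $\sigma^2(\mathcal S)+o(1)$.

## 5 Relationship to Earlier Work

### 5.1 Covariate Adjustment

The calibration methods of Cohen and Fogarty (2024) and Bannick et al. (2023) enter a nonlinear fit as a covariate in a linear regression. They are cheap, and asymptotically do no harm relative to the unadjusted estimator. They do not promise the variance of the best member of the nonlinear class. Methods aimed at that member, such as those of Rubin and van der Laan (2008) and Rotnitzky et al. (2012), involve a nonconvex optimization.

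### 5.2 Learning a Single Neuron

Write OPT for the smallest squared prediction error among sigmoids. With Gaussian inputs and arbitrary outcomes, polynomial-time algorithms are known to reach $C\cdot\mathrm{OPT}+\epsilon$ (Diakonikolas et al., 2022; Zarifis et al., 2025; Wang et al., 2025). Such a guarantee need not imply any improvement on the unadjusted estimator. Polynomial regression, as in Kalai et al. (2008), reaches $\mathrm{OPT}+\epsilon$, but takes time $d^{\mathrm{poly}(1/\epsilon)}$ when the weights are unrestricted.

To our knowledge, Theorem 1 is the first polynomial-time guarantee for this problem with leading constant one. It is consistent with the lower bounds of Goel et al. (2020) and Diakonikolas et al. (2021), which rest on detecting weak correlations, as in the scaled problem of Section 4.1.

Several ingredients have precedents. Daniely (2015) combined polynomial regression with the localization of Awasthi et al. (2017), obtaining classification error within any fixed factor above one of that of the best halfspace through the origin. Our outer loop is the residual boosting of Trevisan et al. (2009), with a calibration step as in Gopalan et al. (2023). Lemma 2 is a list version of the constant-factor results above, for which we give a direct proof. Its inequality (7) is close to a smoothing inequality of Zarifis et al. (2025). What removes the constant factor is the relative approximation in Lemma 1, together with applying Lemma 2 to the current fit in place of the outcomes.

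Theorem 2 uses the hidden-direction method of Diakonikolas, Kane and Stewart (2017). Diakonikolas, Ren and Zarifis (2024) found the same logarithmic exponent for classification with one-sided errors. Theorem 3 combines an information bound with the hybrid argument of Yao (1982), much as Kothari and Livni (2018) pass from refutation to learning.

## 6 Inference

Set aside $\lceil N\rceil$ subjects in each arm to construct $\hat Q$. Let $\hat\mu$ be the difference between arms in the mean of $Y-\hat Q(W)$ over the remaining subjects. Given the training data, $\hat Q$ is fixed, so $\hat\mu$ is exactly unbiased. If $\lceil N\rceil\le\epsilon\min(m,n-m)$, Theorem 1 gives

$$n\operatorname{Var}(\hat\mu)\le\frac1{1-\epsilon}\Big\{\sigma^2(\mathcal S_\tau)+\frac\epsilon{\pi(1-\pi)}\Big\}.$$

The residuals are bounded and conditionally i.i.d. within arms. The usual two-sample Wald interval is therefore asymptotically valid whenever $\pi(1-\pi)$ and $\sigma^2(Q^\star)$ stay away from zero. No convergence of $\hat Q$ is needed.

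## 7 Discussion

The variance targeted by empirical efficiency maximization over sigmoids is computationally attainable with Gaussian covariates, at a cost whose exponent depends only on how rare the competing sigmoids may be. Under Assumption H, it is not attainable in general.

These are statements about complexity. Our constants are large, and we do not propose the procedure for trials of ordinary size. Its output is generally not a sigmoid, and we have not determined whether nearly optimal coefficients $(\alpha,\beta)$ can be found equally quickly. It also remains to be seen how far the Gaussian assumption can be relaxed.

## Appendix: Proofs of Lemmas 1–2 and Theorems 1–3

**Remark on notation.** Both lemmas are trivial for constant $f$. Otherwise write $f=F(X)$, where $X=v^TW$ for a unit vector $v$, and

$$F(x)=\frac1{1+e^{-b(x-x_0)}},\qquad b>0.$$

Replacing $(f,Q)$ by $(1-f,1-Q)$ if necessary, we may assume $x_0\ge0$. The constructions below respect this symmetry. With $G=F(1-F)$,

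$$F'=bG,\qquad(\log G)'=b(1-2F),\qquad G''=b^2(G-6G^2),\qquad G(x)\le e^{-b|x-x_0|}.$$

Expectations such as $EG$ mean $E[G(X)]$, and $\phi$ is the standard normal density.

Given $u$, write $v=\rho u+se$, where $e\perp u$ is a unit vector and $s=\sqrt{1-\rho^2}$. Put $S=u^TW$ and $Z=e^TW$. Let $(X,X_r)$ be a standard Gaussian pair with correlation $r$, and let $\kappa(r)=E[F'(X)F'(X_r)]$. Gaussian integration by parts gives $\frac d{dr}E[F(X)F(X_r)]=\kappa(r)$ and $E[fZ|S]=sE[F'(X)|S]$. Hence $V_u(f)$ equals

$$V(s)=\tfrac12E\{F(X)-F(X_{1-s^2})\}^2=\int_{1-s^2}^1\kappa(r)\,dr,\qquad\text{and}\qquad\|E[fZ|S]\|^2=s^2\kappa(1-s^2).\tag{4}$$

In particular, $V$ is increasing. Since $F'$ is a probability density, conditioning on $X$ gives $\kappa(r)\le(1-r)^{-1/2}EF'$ for $0\le r<1$. Thus

$$V(s)\le2s\,EF'\le2s.\tag{5}$$

Finally, let $\tilde f$ be obtained from $F(\rho S+sZ)$ by replacing $S$ with any fixed point of the interval $I_j$ containing it. For fixed $Z$, monotonicity shows that the oscillations over the $J$ intervals sum to at most one. Therefore

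$$\|f-\tilde f\|^2\le E|f-\tilde f|\le1/J.\tag{6}$$

**Proof of Lemma 1.** We use Freud's Jackson–Favard inequality for the Gaussian weight (see Lubinsky, 2007). There is an absolute $C_0$ such that, for $j\ge1$ and locally absolutely continuous $H$,

$$\inf_{\deg P\le j}E|H(Z)-P(Z)|\le C_0j^{-1/2}E|H'(Z)|.$$

Define

$$A_j(H)=E\Big[\inf_{\deg P\le j}E\big[|H(\rho S+sZ)-P(Z)|\ \big|\ S\big]\Big],$$

and put $\delta=C_0(k/2)^{-1/2}$. Applying the inequality conditionally, after subtracting a polynomial, gives

$$A_j(H)\le\delta sA_{j-1}(H')\qquad\text{for }k/2\le j\le k.$$

Let $\Lambda=\log(2/\tau)$ and $x_1=3\sqrt\Lambda>1$. Fix $\eta_1\le1/2$, and take $C_\eta$ large enough that $\delta x_1\le\eta_1/2$. We show that $A_k(F)\le C\eta_1V(s)$, distinguishing two ranges of $\lambda=\delta sb$.

*Case 1: $\lambda\le\eta_1$.* The differential equations give

$$A_k(F)\le\lambda A_{k-1}(G),\qquad A_j(G)\le\lambda^2\{A_{j-2}(G)+6EG^2\}\quad(k/2+1\le j\le k).$$

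Iterating $\ell=\lfloor k/4\rfloor$ times,

$$A_k(F)\le\lambda^{2\ell+1}EG+8\lambda^3EG^2.$$

To compare the two terms, apply (5) with $s=1$ to get

$$\tau/2\le(EF)(1-EF)=EG+\operatorname{Var}F\le(1+2b)EG.$$

The exponential bound on $G$ gives $E\sqrt G\le C/(1+b)$. Hölder's inequality gives $(EG)^3\le EG^2\,(E\sqrt G)^2$. Together these imply $EG^2\ge c\tau^2EG$. Since $\lambda\le1/2$, a large enough $C_\eta$ ensures

$$A_k(F)\le9\lambda^3EG^2.$$

We next bound $V(s)$ from below. If $sb\le1$, then $e^{-|Z|}\le G(X)/G(\rho S)\le e^{|Z|}$, so $(E[G|S])^2\ge cE[G^2|S]$. It follows that

$$V(s)\ge\|E[fZ|S]\|^2=s^2b^2\|E[G|S]\|^2\ge cs^2b^2EG^2.$$

If $sb>1$, then $V(s)\ge V(1/b)\ge cEG^2$. Because $\lambda^3\le\eta_1\min(1,sb)^2$, both possibilities give $A_k(F)\le C\eta_1V(s)$.

*Case 2: $\lambda>\eta_1$.* Now $b\ge sb\ge2x_1$. We must have $x_0\le x_1$, since otherwise

$$EF\le\Pr(X>x_0/2)+F(x_0/2)\le e^{-x_0^2/8}+e^{-bx_0/2}<2e^{-\Lambda}=\tau.$$

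Hence $\phi(x_0+y)\le\phi(x_0)e^{b|y|/2}$, which gives $EF'\le4\phi(x_0)$. Thus $A_k(F)\le4\delta s\phi(x_0)$.

Let $h=s/x_1$ and $r=1-s^2$, and write $X_r=rX+\sqrt{1-r^2}\,Z'$ with $Z'$ independent of $X$. The event

$$\{x_0+h\le X\le x_0+2h,\ \ Z'\le-2\}$$

has probability at least $ch\phi(x_0)$, because $h\le1$ and $hx_0\le1$. On this event $X_r\le x_0+2h-2s\le x_0$, while $b(X-x_0)\ge2$. So $F(X)-F(X_r)\ge c$, and (4) gives $V(s)\ge cs\phi(x_0)/x_1$. Therefore $A_k(F)\le C\delta x_1V(s)\le C\eta_1V(s)$.

Now choose $\eta_1$ so that $A_k(F)\le\eta V(s)$. In each $I_j$, pick a value of $S$ at which the inner infimum defining $A_k(F)$ is at most its conditional mean over $I_j$. Let $P_j$ attain the infimum there, and set $P=\sum_j1\{S\in I_j\}P_j(Z)$. By (6), $E|f-P|\le\eta V(s)+1/J$.

Comparison with the zero polynomial shows $E|P_j(Z)|\le2$. Hypercontractivity, $\|P_j\|_4\le3^{k/2}\|P_j\|_2$, and Hölder's inequality give $\|P_j\|_2\le3^k\|P_j\|_1$. This proves the norm bound. □

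**Proof of Lemma 2.** Put $D^2=\operatorname{Var}(Q-f)$, and call $u$ *good* if $V_u(f)\le KD^2+\xi$. We may assume $\operatorname{Var}f>KD^2+\xi$, since otherwise every direction is good. Let $t=\min(x_0,b)$. The constant $K$ will be chosen last.

*Step 1: a lower bound on the linear signal.* We claim that

$$V(s)\le2e^{2+4s^2t^2}\,\|E[fZ|S]\|^2.\tag{7}$$

Writing $(X,X_r)=(\zeta+\chi,\zeta-\chi)$ shows that $\sqrt{1-r^2}\,\kappa(r)$ is a constant multiple of

$$\iint F'(\zeta+\chi)F'(\zeta-\chi)\exp\Big(-\frac{\zeta^2}{1+r}-\frac{\chi^2}{1-r}\Big)\,d\zeta\,d\chi.$$

Let $E_r$ denote expectation under the normalized integrand. For $0\le r<1$, the logarithmic derivative of this integral in $r$ is at most $E_r\zeta^2$.

The function $\psi=\partial_\zeta\log\{F'(\zeta+\chi)F'(\zeta-\chi)\}$ decreases in $\zeta$, vanishes at $\zeta=x_0$, and satisfies $|\psi|\le2b$. Thus $\zeta\psi\le x_0\psi$ and $\zeta\psi\le2b|\zeta|$. Integration by parts gives

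$$E_r\zeta=\tfrac{1+r}2E_r\psi,\qquad E_r\zeta^2=\tfrac{1+r}2(1+E_r[\zeta\psi]).$$

It follows that $E_r\zeta^2\le1+2tE_r|\zeta|$, and so $E_r\zeta^2\le2+4t^2$. Consequently, for $1-s^2\le r<1$,

$$\kappa(r)\le\frac{s}{\sqrt{1-r}}\,e^{2+4s^2t^2}\kappa(1-s^2).$$

Integrating and using (4) proves (7).

*Step 2: starting directions.* We construct a short list containing a $u$ with $u^Tv\ge0$ and $st\le C_1$, where $C_1$ does not depend on $K$.

Let $\nu$ have density proportional to $f^2$ with respect to $N(0,I_d)$. Under $\nu$, the coordinates orthogonal to $v$ are standard Gaussian and independent of $X$. The log density of $X$ has derivative $2b(1-F(x))-x$. This has slope at most $-1$ and is nonnegative at $x=t$, so the mode $x^*$ is at least $t$. Integration by parts gives $E_\nu(X-x^*)^2\le1$. Hence $\nu$ has covariance at most $I_d$, and mean $Mv$ with $t\le M+1$.

Include $\pm(1,0,\dots,0)^T$ in the list. These suffice if $M$ is at most a large absolute constant $M_0$.

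Suppose $M>M_0$. Splitting at $X=M/2$, and using the Cauchy–Schwarz and Chebyshev inequalities,

$$Ef\le\|f\|\{\Pr(X>M/2)^{1/2}+\nu(X\le M/2)^{1/2}\}\le4\|f\|/M.$$

By simulation, find $\bar Q\in[0,1]$ within $\sqrt{\xi/K}$ of $EQ$. Since $\|f\|^2>KD^2+\xi$,

$$\|Q-\bar Q-f\|\le D+\sqrt{\xi/K}+Ef\le(2K^{-1/2}+4/M_0)\|f\|.$$

The law $\nu'$ with density proportional to $(Q-\bar Q)^2$ is therefore within total variation distance $4K^{-1/2}+8/M_0$ of $\nu$. It can be sampled by rejection, with acceptance probability at least $\xi/4$ for large $K$ and $M_0$. We abandon the sampling if it exceeds a suitable polynomial number of attempts.

We now use robust mean estimation (Diakonikolas et al., 2017). There are an absolute $c_0>0$ and a polynomial-time algorithm with the following property. Given polynomially many draws from a law within total variation $c_0$ of a law with covariance at most $I_d$, it estimates the mean of the latter to within $C$, with probability at least $2/3$.

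For large $M_0$ and $K$, this applies to $\nu'$. A successful output is nonzero, and its direction $u$ has $sM\le C$, so $st\le C_1$. Repeat $O(\log(1/\omega))$ times, and add both signs of each resulting direction to the list.

*Step 3: refinement.* Take $J=\lceil K/\xi\rceil$. For a function $H$, let $B_u(H)$ be the matrix with rows

$$\sqrt J\,E[H(W)1\{S\in I_j\}W_\perp^T],\qquad j=1,\dots,J.$$

Its entries are coefficients against orthonormal functions of mean zero. By Bessel's inequality, $B_u(Q)$ and $B_u(f)$ are within $D$ in Frobenius norm. Moreover, $B_u(f)=ye^T$ has rank one, where $|y|$ is the norm of the projection of $E[fZ|S]$ onto functions constant on each $I_j$. The function $E[\tilde fZ|S]$ is of that kind, so (6) gives

$$|y|\ge\|E[fZ|S]\|-J^{-1/2}.$$

Estimate $B_u(Q)$ by simulation to Frobenius accuracy $J^{-1/2}$. Let $\hat e\perp u$ be a leading right singular vector of the estimate.

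Suppose $u$ is not good and $st\le C_1$. Then $D$ and $J^{-1/2}$ are both at most $\sqrt{V(s)/K}$. The estimate is thus within $2\sqrt{V(s)/K}$ of $ye^T$, while (7) gives $|y|\ge(c-K^{-1/2})\sqrt{V(s)}$. For a large enough absolute $K$, singular vector perturbation puts $\hat e$ within $1/8$ of $e$ or $-e$.

Grow a tree from each starting direction. Let $\theta_i$ be $2^{-i}$ times a right angle, and give a node $u$ at depth $i$ the five children

$$u\cos a+\hat e\sin a,\qquad a\in\{0,\pm\theta_i/2,\pm\theta_i\}.$$

Suppose this node is not good, has $st\le C_1$, and makes an angle $\theta\le\theta_i$ with $v$. One of the vectors $u\cos\theta\pm\hat e\sin\theta$ is within distance $\theta/8$ of $v$, and hence within angle $\theta_i/4$. Some child is within angle $\theta_i/4$ of that vector. As $u$ is itself a child, the child nearest $v$ makes an angle of at most $\min(\theta,\theta_{i+1})$ with $v$, and again has $st\le C_1$.

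By (5), following such children reaches a good direction within depth $O(\log(1/\xi))$. Let $U$ contain all nodes up to this depth. Each tree has $\xi^{-O(1)}$ nodes. By Chebyshev's inequality and a union bound, polynomial simulation sizes keep the total failure probability below $\omega$. □

**Proof of Theorem 1.** Fix $f\in\mathcal S_\tau$ and its optimal shift $a=E[Q^\star-f]\in[-1,1]$. Consider the event that, in every round, Lemma 2 succeeds for $f$ and all the estimates $\hat P_u$ and $\hat a$ have error at most $\gamma/4$.

With $N'$ fresh pairs, each $\hat P_u$ has expected squared error at most $Jd^k/N'$, because $|Y-Q(W)|\le1$. The event can thus be given probability at least $1-\epsilon/2$ at a cost polynomial in $d^k$ and $1/\epsilon$. Each update appends one step to the formula for $Q$, so evaluation costs add across rounds. The stated bounds on resources follow.

On this event, an update by $\hat P_u$ reduces $\|R\|^2$ by at least

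$$2\langle R,\hat P_u\rangle-\|\hat P_u\|^2\ge\|\hat P_u\|^2-\tfrac\gamma2\|\hat P_u\|\ge\gamma^2/2,$$

since truncation can only help. The same bound holds for an update by $\hat aQ$, because $\|Q\|\le1$. Initially $\|R\|^2\le1$, so the procedure stops within the allotted rounds.

At that point $|\langle R,Q\rangle|\le2\gamma$, and the projection of $R$ on each $\mathcal H_u$, $u\in U$, has norm at most $2\gamma$. In particular, $|ER|\le2\gamma$. Take $u$ from Lemma 2 and $P$ from Lemma 1. Then

$$\langle R,f\rangle\le E|f-P|+2\gamma\|P\|\le\tfrac12\operatorname{Var}(Q-f)+6\xi.$$

Since $\|Q-a-f\|^2\ge\operatorname{Var}(Q-f)$, identity (3) yields

$$\|Q^\star-Q\|^2\le\|Q^\star-a-f\|^2+20\xi.$$

Off the event, the left side is at most one. Taking expectations and then the infimum over $f$ proves the first assertion. The second follows from (1). □

**Proof of Theorem 2.** Let $Z$ be standard normal, and choose $x_0$ with $\Pr(Z>x_0)=2\tau$. Let $k$ be the largest integer with $3^k\sqrt{2\tau}\le1/4$. Then $k\ge1$, and $k$ has order $\log(1/\tau)$.

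For a polynomial of degree at most $k$, the bound $\|P\|_2\le3^k\|P\|_1$ gives $E[|P|;Z>x_0]\le E|P|/4$. Hence

$$\tfrac34\big|E[P(Z);Z>x_0]\big|\le\tfrac14E[|P(Z)|;Z\le x_0].$$

By the Hahn–Banach theorem, there is a function $g$ orthogonal to all these polynomials, with $g=3/4$ above $x_0$ and $|g|\le1/4$ elsewhere. Put $g_v(w)=g(v^Tw)$, and let both arms have event probability $1/4+g_v(W)$.

Call $\pi(1-\pi)\{\sigma^2(0)-\sigma^2(Q)\}=2\langle g_v,Q\rangle-\operatorname{Var}Q$ the *gain* of $Q$. It never exceeds one. The indicator of $\{v^Tw>x_0\}$ is an $L^2$ limit of members of $\mathcal S_\tau$, and its gain is at least $3\tau-2\tau=\tau$. The procedure must therefore have expected gain at least $\tau/2$ for every $v$.

Let $v,v'$ be independent and uniform on the sphere. The Hermite expansion gives $|\langle g_v,g_{v'}\rangle|\le|v^Tv'|^k$. Bounding the operator norm of $E_v[g_v\otimes g_v]$ by its Hilbert–Schmidt norm, we find that for any fixed $H$ and $d\ge4k^2$,

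$$E_v\langle H,g_v\rangle^2\le\|H\|^2\{E(v^Tv')^{2k}\}^{1/2}\le\|H\|^2(2k/d)^{k/2}\le\|H\|^2d^{-k/4}.\tag{8}$$

Let the null law have constant event probability $1/4$. Answer each query by its null mean whenever the tolerance permits. The true and null means differ by $\langle H,g_v\rangle$ for some $|H|\le2$ determined by the query. By (8), the run agrees with the null run except with probability at most $4qt^{-2}d^{-k/4}$.

The output of the null run is independent of $v$. Its gain is at most the squared inner product of $g_v$ with its standardized version, and so has mean at most $d^{-k/4}$. We conclude that

$$\tau/2\le5qt^{-2}d^{-k/4}.$$

Since $\tau>9^{-k-1}/32$ and $d\ge C$, this gives $q/t^2\ge d^{k/8}$. □

**Proof of Theorem 3.** Suppose such an estimator exists, and truncate it to $[-1,1]$. Set $a=\eta/16$, and consider a law of $(W,Y)$ under which a halfspace indicator $f$ has error at most $a$. If $|EY-1/2|>1/16$, a constant classifier already has error below $7/16$. Assume otherwise.

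From $n$ pairs, form a trial as follows. Draw $\mu$ from the density proportional to $(a^2-\mu^2)^2$ on $[-a,a]$, and allocate half the pairs to each arm. Independently for each subject, with probability $|\mu|$, overwrite the outcome by $1\{\mu>0\}$ in the treatment arm and by $1\{\mu<0\}$ in the control arm.

Given $\mu$, the treatment effect is exactly $\mu$. Both event rates and $Ef$ lie in $[3/8,5/8]$, so $1/2\le\sigma^2(0)\le1$. Also $\sigma^2(f)\le8a\le\eta\sigma^2(0)$, and $f$ is a pointwise limit of members of $\mathcal S_{1/4}$. The estimator's guarantee therefore applies, and $E(\hat\mu-\mu)^2\le(1-\eta)/n$.

Now suppose the original labels are replaced by independent fair coins. The trial outcomes are then Bernoulli with means $(1\pm\mu)/2$, and the covariates carry no information. Each subject has Fisher information $1/(1-\mu^2)$, and the prior has Fisher information $10/a^2$. The van Trees inequality (Gill and Levit, 1995) gives, for large $n$,

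$$E(\hat\mu-\mu)^2\ge\Big(\frac n{1-a^2}+\frac{10}{a^2}\Big)^{-1}\ge\frac{1-\eta/2}{n}.$$

Choose $i$ uniformly from $\{1,\dots,n\}$, and use true labels before position $i$ and coins after it. Let $L(w,y)\in[0,4]$ be the squared error when the $i$th original pair is $(w,y)$, with all other data and random choices held fixed. Telescoping between the two experiments gives

$$\tfrac12E[(2Y-1)\{L(W,0)-L(W,1)\}]\ge\frac\eta{2n^2}.$$

Draw $T$ uniformly from $[-4,4]$, and predict one at $w$ when $L(w,0)-L(w,1)>T$. This random classifier has expected error at most $1/2-\eta/(8n^2)$. With probability at least $\eta/(8n^2)$, its error is therefore at most $1/2-\eta/(16n^2)$.

Draw polynomially many such classifiers, add the two constants, and select the best on a polynomially large validation sample. With probability at least $2/3$, the selected classifier has error at most $1/2-\eta/(32n^2)$. This contradicts Assumption H. □
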